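# Exactly minimax estimation of edges, uniformly in the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho's wedgelet theorem recovers an image with an edge from $n\times n$ noisy pixels with risk within a factor $O(\log n)$ of minimax. We replace this factor by $1+O((\sigma/n)^{4/15}\log(n/\sigma))$, where $\sigma$ is the noise level. One estimator achieves this simultaneously for Hölder horizons, Besov horizons and star-shaped sets, uniformly from fixed $\sigma$ up to the continuous white noise model. The tool is a dimension-free oracle inequality for arbitrary estimators. Its leading constant is one, and its remainder is governed by the square root of the risk of a crude pilot estimator.

We know no fast algorithm for this estimator. For Hölder horizons of slope at most one, we give a polynomial-time estimator with factor $1+o(1)$ over the same range of noise levels. We also show that the Korostelev–Tsybakov rate has an exact asymptotic constant.

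## 1. Introduction

Let $f:[0,1]^2\to[0,1]$ be an image, and let $\tilde f$ be the array of its averages over an $n\times n$ grid of pixels. We observe
$$y_{ij}=\tilde f_{ij}+\sigma z_{ij},\qquad 0\le i,j<n, \tag{1.1}$$
with $z_{ij}$ independent standard normal and $\sigma$ known. Put
$$\mathrm{MSE}(\hat f,f)=n^{-2}E\|\hat f-\tilde f\|^2,\qquad M^*(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}\mathrm{MSE}(\hat f,f).$$
Write $\varepsilon=\sigma/n$ and fix any $\sigma_0>0$. All asymptotic statements refer to $\varepsilon\to0$, uniformly in $\sigma\ge\sigma_0$.

### 1.1. Classes of edges

We use the three families of Donoho [7]. A *horizon image* is $f=1_{\{x_2\ge H(x_1)\}}$, where $H:[0,1]\to[0,1]$ is $C_1$-Lipschitz.

- $\mathrm{HORIZ}^\alpha(C_1,C_\alpha)$, for $1<\alpha\le2$, also requires $|H'(x)-H'(x')|\le C_\alpha|x-x'|^{\alpha-1}$. For $\alpha=1$ there is no further condition.
- $\mathrm{HORIZ}^\alpha_{p,q}(C_1,C_\alpha)$ requires instead $\|H\|_{B^\alpha_{p,q}}\le C_\alpha$, for any fixed version of the norm. Here $\alpha\ge1$, $p\ge1$ and $q>0$. For this family only, we take the parameters rational, allowing $p,q=\infty$.
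- $\mathrm{STAR}^\alpha(C_\alpha)$, for $1<\alpha\le2$, consists of the indicators of star-shaped subsets of $[0.1,0.9]^2$. About some origin, the periodic radius function $\rho$ must take values in $[0.1,0.5]$ and obey the Hölder condition above.

### 1.2. Near-minimaxity

Theorem 7.1 of [7] states that, for fixed $\sigma$ and $1\le\alpha\le2$, the penalized wedgelet estimator satisfies
$$\sup_{\mathscr F}\mathrm{MSE}\le O(\log n)\cdot M^*(\mathscr F) \tag{1.2}$$
on the first family. Theorems 8.1 and 8.3 there extend this to the other two.

Minimax rates for boundaries go back to Korostelev and Tsybakov [14] and Mammen and Tsybakov [18]. Curvelets [4], bandlets [9], other partitioning schemes [6], anisotropic nonlocal means [17] and neural networks [12] reach such rates up to logarithmic or other subpolynomial factors. Finer penalties can remove the logarithm, at the price of an unspecified constant [2]. These results all concern rates.

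### 1.3. Exact minimaxity

We ask for the minimax risk itself, and obtain three results.

1. *Estimation.* One estimator satisfies (1.2) on all three families, for $\alpha\le2$, with $1+O(\varepsilon^{4/15}\log(1/\varepsilon))$ in place of $O(\log n)$ (Theorem 5.1). A smaller exponent holds for each Besov class with $\alpha>2$.
2. *Algorithms.* A polynomial-time estimator achieves $1+o(1)$ on the first family when $C_1\le1$, uniformly in the noise level (Theorem 6.1).
3. *Constants.* In white noise, the minimax risk over the first family is asymptotic to $\kappa_\alpha C_\alpha^{1/(\alpha+1)}\varepsilon^{2\alpha/(\alpha+1)}$ (Theorem 7.1).

The usual way to adapt is to spend a little of the data on choosing among estimators. This is harmless if the minimax risk is stable under a slight increase of $\sigma$, as it is for convex classes. Sets of pixelated edge images are not convex and have no scaling symmetry. Lemma 2.3 takes the place of convexity.

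## 2. Minimax risk and description length

Let $y=\theta+\tau z$ in $\mathbb R^d$, and let $r(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$. Write $R(\Theta;\tau)$ for the minimax risk over a bounded set $\Theta$, and $R(\Theta)=R(\Theta;\sigma)$. It is monotone in both arguments and invariant under isometries. Randomization does not lower it.

Given *shares* $\omega_i>0$ with sum one, an observation at level $\sigma$ can be split by randomization into independent copies of variances $\sigma^2/\omega_i$ [19].

Let $N(t,\Theta)$ be the number of balls of radius $t$ needed to cover $\Theta$. In the spirit of [3], define the *description length*
$$\mathscr K(\Theta)=1+\inf_{t>0}\{t^2/\sigma^2+\log N(t,\Theta)\}.$$

The first two lemmas are standard. The lemmas of this section and the next are proved in Section 4.

**Lemma 2.1.**

(a) *Let $\theta$ and $t$ be continuous functions on a compact metric space, with values in $\mathbb R^d$ and $\mathbb R$. For a prior $\pi$, let $a_\pi$ be the posterior mean of $\theta$, and put $\Phi(\pi)=\int(r(a_\pi,\theta)-t)\,d\pi$. Then $\Phi$ has a maximizer $\pi$, and $r(a_\pi,\theta)-t\le\Phi(\pi)$ everywhere. In particular, $R$ is the supremum of the Bayes risks, and it adds over Cartesian products.*

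(b) *If $\theta$, $\theta'$ and the values of an estimator lie in a set of diameter $D$, its risks at $\theta$ and $\theta'$ differ by at most $\|\theta-\theta'\|(2D+D^2/\tau)$.*

(c) *For priors on $N$ points, the risk of $a_\pi$ at each point is a continuous function of $\pi$ and of the matrix of mutual distances.*

Consider two sequences of sets with common index sets. Suppose their diameters are $O(\sigma)$ and, for each $t>0$, boundedly many balls of radius $t\sigma$ cover them. We say that they *match* if corresponding distances differ by $o(\sigma)$ uniformly. Passing to finite nets, Lemma 2.1 shows that the minimax risks of matching sets differ by $o(\sigma^2)$.

**Lemma 2.2.** *Let $g_k$ be finitely many fixed vectors, let $\sum e^{-\lambda_k}\le1$, and let $0<\eta<1$. Let $\hat g$ minimize $\|y-g_k\|^2+4\tau^2\lambda_k/\eta$. For each $k$,*
$$(1-\eta)\|\hat g-\theta\|^2\le(1+\eta)\|g_k-\theta\|^2+2\tau^2(2\lambda_k+W)/\eta,$$
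*where $P(W>t)\le e^{-t/2}$.*

With equal $\lambda_k$ this is least squares, and $\eta$ is free. Applied to a net at any level $\tau\le3\sigma$, it gives an estimator $g$ with
$$(E\|g-\theta\|^4)^{1/2}\le C\sigma^2\mathscr K(\Theta),\qquad\theta\in\Theta. \tag{2.1}$$

The next identity drives the paper.

**Lemma 2.3.** *Let $X$ be a bounded random vector and $S$ a random variable. Let $Z,Z'$ be standard normal vectors, independent of each other and of $(X,S)$. Put*
$$Y=X+\tau Z,\qquad Y'=Y+\tau Z',\qquad \zeta=(Z-Z')/\sqrt2 .$$
*Let $\varphi(y)=\varphi(y;X,S)$ be smooth in $y$, with $\varphi(0)$ and $\nabla\varphi$ bounded, and suppose $E[\nabla\varphi(Y)\mid Y]=0$. Then for every bounded measurable $g$,*
$$E\langle X,\nabla\varphi(Y)\rangle=\frac{\sqrt2}{\tau}\,E\big[\varphi(Y)\,\langle X-g(Y'),\zeta\rangle\big].$$

The vector $\zeta$ is independent of $(X,S,Y')$. So the second moment of the last inner product is the risk of the *pilot* $g$ at level $\sqrt2\tau$, whatever the dimension.

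**Lemma 2.4.** *For every bounded $\Theta$ and $\sigma\le\tau\le2\sigma$,*
$$R(\Theta;\tau)\le R(\Theta;\sigma)+C\sigma(\tau-\sigma)\mathscr K(\Theta)^{3/2},$$
*with $C$ absolute.*

## 3. The scale of an edge

Fix a class $\mathscr F$ from Section 1.1. Identify it with its set of pixel arrays, and put $R^*=R(\mathscr F)=n^2M^*(\mathscr F)$. Unless called absolute, constants $c,C$ may depend on $\mathscr F$ and $\sigma_0$.

We measure lengths in pixels, writing $h(x)=nH(x/n)$. The Hölder constant becomes $L=C_\alpha n^{1-\alpha}$. Put $\beta=\alpha-1$ and $\psi(t)=\min(t,t^2)$.

Let $F(h)$ be the pixel array of the horizon $h$. In each column, $F(h)-F(\bar h)$ has entries in $[-1,1]$ and $\ell^1$ norm at most $\|h-\bar h\|_\infty$. Hence over $B$ columns,
$$\|F(h)-F(\bar h)\|^2\le B\,\psi(\|h-\bar h\|_\infty). \tag{3.1}$$

Define the critical width $m$ and height $\delta$ by $\delta=Lm^\alpha$ and $m\psi(\delta)=\sigma^2$. Then $m\ge c$, and
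$$\frac mn=\max\Big\{\Big(\frac{\varepsilon^2}{C_\alpha}\Big)^{1/(\alpha+1)},\ \Big(\frac{\varepsilon^3}{\sigma C_\alpha^2}\Big)^{1/(2\alpha+1)}\Big\}\le C\varepsilon^{3/(2\alpha+1)}. \tag{3.2}$$
As $\sigma$ varies, $\delta$ may range from a small fraction of a pixel to many pixels.

**Lemma 3.1.** *For small $\varepsilon$, we have $\mathscr K(\mathscr F)\le C\varepsilon^{-2/(\alpha+1)}$ and $R^*\ge c\sigma^2n/m$.*

List the classes with rational parameters as $\mathscr F_1,\mathscr F_2,\dots$, ordered by the largest numerator or denominator involved.

**Lemma 3.2.** *For small $\varepsilon$, some $\mathscr F_k$ with $k\le\varepsilon^{-C}$ lies within Hausdorff distance $\varepsilon^3$ of $\mathscr F$ in $L^2$.*

## 4. Proofs of key lemmas

### 4.1. Proof of Lemma 2.1

(a) The functional $\Phi$ is an infimum, over bounded estimators, of weakly continuous functionals of $\pi$. So it has a maximizer $\pi$. Let $\pi_s$ mix $\pi$ with mass $s$ at a given point. Evaluating $\theta$ and $t$ at that point,
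$$\Phi(\pi)\ge\Phi(\pi_s)\ge(1-s)\Phi(\pi)+s\,(r(a_{\pi_s},\theta)-t).$$
Thus $r(a_{\pi_s},\theta)-t\le\Phi(\pi)$. Let $s\to0$ and use bounded convergence. For the last assertions, take $t=0$ and use product priors.

(b) The two losses differ by at most $2D\|\theta-\theta'\|$. The two laws differ by at most $\|\theta-\theta'\|/\tau$ in total variation.

(c) Put the first point at the origin. The configuration is then congruent to the columns of the square root of its Gram matrix, which depends continuously on the distances. Apply bounded convergence. □

### 4.2. Proof of Lemma 2.2

Let $\xi_j$ be the positive part of $\langle z,g_j-g_k\rangle/\|g_j-g_k\|$, with $0/0=0$. Put $W=\max_j(\xi_j^2-2\lambda_j)_+$. A union bound gives the stated tail.

Suppose $\hat g=g_j$, and write $x_i=\|g_i-\theta\|$. Then
$$x_j^2+4\tau^2\lambda_j/\eta\le x_k^2+4\tau^2\lambda_k/\eta+2\tau\xi_j(x_j+x_k).$$
The last term is at most $\eta(x_j^2+x_k^2)+2\tau^2(2\lambda_j+W)/\eta$. □

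### 4.3. Proof of Lemma 2.3

Since $E[\nabla\varphi(Y)\mid Y,Z']=0$, the left side equals $E\langle X-g(Y'),\nabla\varphi(Y)\rangle$. Now
$$Y=(X+Y')/2+\tau\zeta/\sqrt2,$$
and $\zeta$ is standard normal and independent of $(X,S,Y')$. Condition on that triple and integrate by parts in $\zeta$, as in [21]. □

### 4.4. Proof of Lemma 2.4

Fix a prior on $\Theta$. Its Bayes risk $\Phi_\tau$ is continuous in $\tau$. Let $a$ be the posterior mean at level $\tau$, and put $\varphi(y)=\|X-a(y)\|^2$. The Jacobian of $a$ is the posterior covariance divided by $\tau^2$. So $\nabla\varphi=-2(\nabla a)(X-a)$ is bounded and has mean zero given $Y$.

Using the same rule $a$ at slightly higher levels bounds the upper right derivative of $\Phi_\tau$ by
$$E\langle Z,\nabla\varphi(Y)\rangle=-\tau^{-1}E\langle X,\nabla\varphi(Y)\rangle\le\sqrt2\,\tau^{-2}\big(E\varphi(Y)^2\cdot E\|X-g(Y')\|^2\big)^{1/2}.$$
The last step is Lemma 2.3. Take $g$ from (2.1). Since $a(Y)-g(Y')=E[X-g(Y')\mid Y,Z']$, we have $E\varphi(Y)^2\le16E\|X-g(Y')\|^4$. The derivative is therefore at most $C\sigma\mathscr K(\Theta)^{3/2}$. Integrate in $\tau$ and take the supremum over priors. □

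### 4.5. Proof of Lemma 3.1

Bounded $\alpha$-Hölder sets on an interval have $t$-entropy $O(t^{-1/\alpha})$ in the supremum norm [13]. Bounded sets of $B^\alpha_{p,q}$ with $p\ge1$ obey the same bound in $L^1$ [10]. Squared $L^2$ distance between our images is the area of a symmetric difference, and the origin of a star costs only a logarithmic term. So $\mathscr F$ has $L^2$ entropy $O(t^{-2/\alpha})$. Pixel averaging is a contraction, whence
$$\mathscr K(\mathscr F)\le1+\inf_t\,(t^2/\varepsilon^2+Ct^{-2/\alpha})\le C\varepsilon^{-2/(\alpha+1)}.$$

For the lower bound, start from $H=0$ or from the central disk of radius $1/4$. Add $cn/m$ translates of a smooth bump of width $Cm$, spaced so that no pixel meets two of them. Any choice of heights in $[0,c\delta]$ stays in $\mathscr F$.

A bump of full height has area at least $cm\delta$ and meets at most $Cm(1+\delta)$ pixels. By Cauchy–Schwarz, it moves the array by squared distance at least $cm\delta^2/(1+\delta)\ge c'\sigma^2$. Lower each height until this squared distance is exactly $c'\sigma^2$. Then $\mathscr F$ contains a product of $cn/m$ two-point sets, each with minimax risk at least $c\sigma^2$. □

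### 4.6. Proof of Lemma 3.2

The Besov classes are on the list. For the others, put $\gamma=\varepsilon^7$ and choose rational parameters within $\gamma^2$ of the true ones, with denominators $O(\gamma^{-2})$. Keep $\alpha'=1$ if $\alpha=1$, and $\alpha'\in(1,2]$ otherwise. Map $H$ to
$$x\mapsto(1-\gamma)\int_0^1H\big((1-\gamma^2)x+\gamma^2s\big)\,ds .$$
This is $(1-\gamma)C_1$-Lipschitz. If $\alpha>1$, the increments of its derivative over a distance $t$ are at most
$$(1-\gamma)C_\alpha\min(t^\beta,\,t\gamma^{2\beta-2})\le(1-\gamma)\gamma^{-2\gamma^2}C_\alpha\,t^{\alpha'-1}.$$
Since $\gamma^{-2\gamma^2}=1+o(\gamma)$, the map sends each of the two classes into the other.

For stars, average $\rho$ over windows of length $\gamma^2$ to get $\bar\rho$, and use $(1-\gamma)\bar\rho+0.1\gamma$. Move the origin a fraction $\gamma$ of the way to the center of the square. The contraction leaves a margin $0.4\gamma$ inside $[0.1,0.9]^2$, so all constraints hold.

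In both cases $f$ moves by $O(\gamma^{1/2})$ in $L^2$, which is eventually below $\varepsilon^3$. □

## 5. Main result

**Theorem 5.1.** *There is an estimator $\hat f$, depending only on $n$ and $\sigma$, such that for every class $\mathscr F$ of Section 1.1,*
$$\sup_{f\in\mathscr F}\mathrm{MSE}(\hat f,f)\le\Big(1+O\big(\varepsilon^{\nu}\log(1/\varepsilon)\big)\Big)M^*(\mathscr F),\qquad \nu=\frac{\alpha+2}{(\alpha+1)(2\alpha+1)},$$
*uniformly in $\sigma\ge\sigma_0$. For $1\le\alpha\le2$ we have $\nu\ge4/15$.*

Section 5.1 proves a general oracle inequality, and Section 5.2 applies it to the list of classes.

### 5.1. An oracle inequality with constant one

In this subsection, estimators take values in the cube $[0,1]^d$.

**Theorem 5.2.** *Let $\hat\theta_k$ be finitely many arbitrary estimators, and let $\sum e^{-\lambda_k}\le1$. Let $g$ be any pilot estimator, and put*
$$b(\theta)^2=2\sigma^{-2}E\|g(\theta+\sqrt2\sigma z)-\theta\|^2 .$$
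*There is a Bayes estimator $\hat\theta$ such that, for all $\theta\in[0,1]^d$ and all $k$,*
$$r(\hat\theta,\theta)\le r(\hat\theta_k,\theta)+\sigma^2\Big[1+b(\theta)\big(\lambda_k+\log(1+b(\theta))\big)\Big]. \tag{5.1}$$
*Both risks are taken at the same noise level $\sigma$.*

**Proof.** Rescale so that $\sigma=1$. Let $t(\theta,k)$ be the right side of (5.1); it is continuous. By Lemma 2.1(a), it suffices to show that $\Phi(\pi)\le0$ for every prior $\pi$ on pairs $(\theta,k)$.

Let $(X,S)\sim\pi$ and $Y=X+Z$. Discard indices of probability zero, and put
$$a(y)=E[X\mid Y=y],\quad a_k(y)=E[X\mid Y=y,S=k],\quad P_k(y)=P(S=k\mid Y=y).$$
Let $J=E\|a_S-a\|^2$. Then
$$E\|X-a\|^2=E\|X-a_S\|^2+J\le\int r(\hat\theta_k,\theta)\,d\pi+J .$$

Tweedie's formula [20] gives $\nabla\log P_k=a_k-a$. So $\varphi=\log P_S$ meets the hypotheses of Lemma 2.3, and $E\langle X,\nabla\varphi(Y)\rangle=J$. That lemma yields
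$$J\le E\Big[\xi\log\frac1{P_S(Y)}\Big],\qquad \xi=\sqrt2\,|\langle X-g(Y'),\zeta\rangle|,$$
where $E[\xi^2\mid X,S]=b(X)^2$.

Put $v=\log(1/P_S(Y))-\lambda_S$. Conditioning on $Y$ gives $Ee^v\le\sum e^{-\lambda_k}\le1$. Young's inequality gives $\xi v\le e^v+\xi\log(1+\xi)$. Therefore
$$J\le1+E\big[\xi\lambda_S+\xi\log(1+\xi)\big].$$
Both $\xi$ and $\xi\log(1+\xi)$ are concave functions of $\xi^2$. By Jensen's inequality given $(X,S)$, we may replace $\xi$ by $b(X)$. Hence $\Phi(\pi)\le0$. □

**Corollary 5.3.** *Let $\Theta_k\subset[0,1]^d$ be finitely many arbitrary sets, with $\mathscr K_k=\mathscr K(\Theta_k)$ and $\sum e^{-\lambda_k}\le1$. One estimator satisfies, for every $k$ and with $C$ absolute,*
$$\sup_{\Theta_k}r(\hat\theta,\theta)\le R(\Theta_k)+C\sigma^2\sqrt{\mathscr K_k+\lambda_k}\;\big(\lambda_k+\log 2\mathscr K_k\big).$$

**Proof.** Let $\hat\theta_k$ be within $\sigma^2$ of minimax on $\Theta_k$. Choose a net of $N_k$ points in the cube that nearly attains $\mathscr K_k$, and give each point the weight $\lambda_k+\log N_k$. Lemma 2.2, applied to the union of these nets, gives a pilot with $b^2\le C(\mathscr K_k+\lambda_k)$ on $\Theta_k$. □

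### 5.2. Completion of the proof

Apply Corollary 5.3 to the classes $\mathscr F_k$ with $k\le e^{1/\varepsilon}$, using $\lambda_k=2\log(k+1)$. Call the estimator $\hat f$.

Given $\mathscr F$, take $k$ from Lemma 3.2. The two sets of arrays are within $n\varepsilon^3$ of each other, in a cube of diameter $n$. By Lemma 2.1(b), passing from one to the other changes the maximal risk of any cube-valued estimator by at most $3\sigma^2$. Also $\lambda_k\le C\log(1/\varepsilon)$ and $\mathscr K(\mathscr F_k)\le C\mathscr K(\mathscr F)$. Lemma 3.1 now gives
$$n^2\sup_{\mathscr F}\mathrm{MSE}(\hat f,f)\le R^*+C\sigma^2\varepsilon^{-1/(\alpha+1)}\log(1/\varepsilon).$$
By Lemma 3.1 and (3.2), $R^*\ge c\sigma^2\varepsilon^{-3/(2\alpha+1)}$. Finally, $3/(2\alpha+1)-1/(\alpha+1)=\nu$. □

## 6. Polynomial-time estimation

We count arithmetic operations, elementary functions and Gaussian draws at unit cost. As in [7], $n$ is now a power of two.

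**Theorem 6.1.** *There is a randomized estimator $\hat f^\circ$, depending only on $n$ and $\sigma$ and computable in time polynomial in $n$, such that for every $\mathscr F=\mathrm{HORIZ}^\alpha(C_1,C_\alpha)$ with $1\le\alpha\le2$ and $C_1\le1$,*
$$\sup_{f\in\mathscr F}\mathrm{MSE}(\hat f^\circ,f)=(1+o(1))\,M^*(\mathscr F),$$
*uniformly in $\sigma\ge\sigma_0$.*

We bound the risk of $\hat f^\circ$ by a sum of minimax risks over blocks of columns. We then show that copies of the hardest block can be joined together inside $\mathscr F$.

Call a curve $h$ on an interval *admissible* if $|h'|\le C_1$ and, when $\alpha>1$, $|h'(x)-h'(x')|\le L|x-x'|^\beta$. Its range is unrestricted, and $F(h)$ has as many rows as needed. For a large constant $T$, take an integer $B$ and a real $\Delta$ with
$$Tm\le B\le2Tm,\qquad LB^\alpha\le\Delta\le2LB^\alpha. \tag{6.1}$$
For a line $\ell$, let $\mathscr L(\ell)$ be the set of admissible curves on $[0,B]$ within $2\Delta$ of $\ell$. Put $R_{\rm loc}=\sup_\ell R(F\mathscr L(\ell))$. Constants below do not depend on $T$.

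Write $\|u\|_*=\sup|u|+B\sup|u'|$. Consider admissible curves on an interval $I$, with $|I|\le B$, that lie within $C\Delta$ of one line in this norm. Their $\delta$-entropy in the supremum norm is at most $C(|I|/m+\log T)$ by [13], the logarithm paying for the affine part. By (3.1) and (2.1), their arrays satisfy
$$R\le C\sigma^2\mathscr K,\qquad \mathscr K\le C(|I|/m+\log T)\le CT. \tag{6.2}$$
Also by (3.1), for $\gamma\le C$,
$$\|h-\bar h\|_\infty\le\gamma\Delta\quad\Longrightarrow\quad\|F(h)-F(\bar h)\|^2\le C\gamma T^5\sigma^2. \tag{6.3}$$

### 6.1. Chains of edgelets

Since $0\le H\le1$, the image is known below and above the square. We append $2n$ simulated rows on each side.

Cut the columns into blocks of length $B$. An *edgelet* is a segment $\ell$ across a block, with end heights in $\Delta\mathbb Z\cap[0,n]$. Write $j\Delta$ for its rise. A *chain* is a continuous sequence of edgelets, one per block, in which successive values of $j$ differ by at most 4. There are at most $(n/\Delta+1)^29^{n/B}$ chains.

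A *design* consists of integers $1/\omega,k,l\ge2$ and a table, as follows. Let $U_k$ be the set of polygons on $[0,1]$ with knots $i/k$ and knot values in $k^{-1}\mathbb Z\cap[-2,2]$. Each edgelet carries the arrays $\theta_u=F(\ell+\Delta u(\cdot/B))$, $u\in U_k$. Given an integer $j_0$, the *type* of the edgelet is the list
$$j_0-j,\qquad j_0+j,\qquad\lfloor l\|\theta_u-\theta_v\|/\sigma\rfloor\quad(u,v\in U_k),$$
with all entries clipped to $[-l^2,l^2]$. The table assigns to each possible type a prior on $U_k$ with weights in $l^{-1}\mathbb Z$. The *fit* of an edgelet is the posterior mean of $\theta_u$ under that prior.

**Algorithm.**

1. Set aside a copy of the data with share $\omega_0=\log^{-2}(1/\varepsilon)$.
2. Loop over powers of two $B,\Delta\in[\varepsilon^2n,n]$ with $B\ge1$, integers $0\le j_0\le\varepsilon^{-2}$, and designs that can be written in $\log_2(1/\varepsilon)$ bits (integers in unary, table in full).
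   - Split the remaining data into shares $1-\omega$ and $\omega-\omega_0$.
   - Fit every edgelet to the first copy.
   - By dynamic programming, find the chain whose fit is closest to the second copy. Keep this fit as a candidate.
3. Return the candidate closest to the copy set aside.

Every set enumerated here has size polynomial in $n$ and $1/\varepsilon\le n/\sigma_0$. The running time is therefore polynomial.

### 6.2. Risk of the algorithm

**Lemma 6.2.** *Let $T$ be large and fixed, and let $B,\Delta$ be powers of two obeying (6.1). For any $C_1$,*
$$n^2\sup_{\mathscr F}\mathrm{MSE}(\hat f^\circ,f)\le(1+o(1))\,\frac nB\,\big(R_{\rm loc}+C\sigma^2T^{5/6}\big).$$

**Proof.** Take $j_0=\lfloor C_1B/\Delta\rfloor$, $1/\omega=\lceil T^{2/3}\rceil$ and $\tau^2=\sigma^2/(1-\omega)$. By (3.2), $m\ge cn\varepsilon$ and $\delta\ge cn\varepsilon^{4/3}$, so $B,\Delta,j_0$ eventually occur in the loop. By Lemma 2.4 and (6.2), every local class satisfies
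$$R(F\mathscr L(\ell);\tau)\le R_{\rm loc}+C\sigma^2T^{5/6}. \tag{6.4}$$

*The table.* Write the members of $\mathscr L(\ell)$ as $\ell+\Delta u(\cdot/B)$. The constraints become $|u|\le2$, $|u'+j|\le C_1B/\Delta$, and a Hölder bound with constant $LB^\alpha/\Delta\le1$ when $\alpha>1$. Such a $u$ is 6-Lipschitz, hence within $4/k$ of $U_k$. For large $l$, the type determines this normalized class: either it reveals $j$, or the slope constraint is void or impossible to meet.

For each type with a nonempty class, choose one edgelet of that type. Take a least favorable prior at level $\tau$ for those $\theta_u$ with $u$ within $4/k$ of the class. Round it and enter it in the table.

Choose first $k$ and then $l$ large, depending only on $T$ and the class. By (6.3) and Lemma 2.1(b), passing between the class and its net costs at most $\sigma^2$. By Lemma 2.1(c), so does rounding the prior and passing to another edgelet of the same type. Thus every edgelet's fit obeys the bound (6.4) throughout its local class, with a larger $C$. This design has bounded length, so it eventually occurs in the loop.

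*The chain.* Round the true horizon $h$ to $\Delta\mathbb Z$ at the block ends. Second differences of $h$ with step $B$ are at most $2\Delta$, and linear interpolation errs by at most $\Delta$. So we obtain a chain whose local classes contain the pieces of $h$.

*The selections.* Apply Lemma 2.2 with $\eta=T^{-1/6}$, conditionally on the first copy. Since $R_{\rm loc}\le CT\sigma^2$, selecting the chain adds at most
$$C\eta\,\frac nB\,T\sigma^2+\frac{C\sigma^2}{\eta\omega}\Big(\frac nB+\log\frac1\varepsilon\Big)\le C\,\frac nB\,\sigma^2T^{5/6}.$$
For the last selection, take $\eta=1/\log(1/\varepsilon)$. It costs a factor $1+o(1)$ and a term $C\sigma^2\log^4(1/\varepsilon)=o(\sigma^2n/m)$. □

Put $\mu=R^*/n$. Lemma 6.2, for one fixed $T$, gives $\mu\le C\sigma^2/m$. Hence $\mu B\le CT\sigma^2$ for every $T$.

For $0<\eta<1/8$, write $G=\lceil\eta B\rceil$. Let $E_\eta$ denote any quantity of the form $\sigma^2(C\eta T+C_\eta T^{2/3})$.

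**Lemma 6.3.** *Suppose $C_1\le1$ or $\alpha=1$. Consider a sequence $(n,\sigma)$ along which either $\liminf\delta>0$ or $\delta\to0$. For each $\eta$, all large $T$, and any $B,\Delta$ obeying (6.1), eventually*
$$R_{\rm loc}\le\mu B+E_\eta .$$

Theorem 6.1 follows. Every sequence has a subsequence of one of these two kinds. Along it, the two lemmas bound the total risk by
$$(1+o(1))\Big[R^*+\sigma^2\frac nm\big(C\eta+C_\eta T^{-1/6}\big)\Big].$$
Use $R^*\ge c\sigma^2n/m$, and let $T\to\infty$ and then $\eta\to0$.

It remains to prove Lemma 6.3. We use the following *union rule*, which comes from Corollary 5.3. If a set of arrays with $\mathscr K\le CT$ is divided into at most $C_\eta T^{60}$ parts, its minimax risk exceeds that of the hardest part by at most $C_\eta\sigma^2T^{2/3}$.

### 6.3. The reflection construction

**Lemma 6.4.** *Let $\alpha>1$ and $C_1\le1$. There is $c_0=c_0(\eta)>0$ such that the following holds for large $T$ and small $\varepsilon$. Let $I=[x_0,x_1]$ have integer endpoints, with $G\le|I|\le B$. Let $V$ be a family of admissible curves on $I$, within $c_0\Delta$ of an admissible $\bar h$ in $\|\cdot\|_*$. Assume one of the following.*

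(i) *$\Delta\ge1/c_0$.*

(ii) *$|\bar h'|\le C_1-\Delta/B$. Moreover, for some integers $G_0,G_1\in[G,2G]$, the tangents to $\bar h$ at $x_0$ and $x_1$, evaluated at $x_0-G_0$ and $x_1+G_1$ respectively, are within $c_0\Delta$ of $\frac12\mathbb Z$.*

*Then $R(FV)\le\mu|I|+E_\eta$.*

**Proof.** *Step 1: pin the ends.* Choose a line $\ell_1$ within $C\Delta$ of $\bar h$ in $\|\cdot\|_*$, with $|\ell_1'|\le C_1-\Delta/B$. Let $w$ be a cubic for which $|w|$ and $B|w'|$ are at most $c_\eta\Delta$ at both ends. For small $c_\eta$, the curve $\ell_1+w$ is admissible.

Put $\gamma=T^{-15}$ and replace each $h\in V$ by $(1-\gamma)h+\gamma(\ell_1+w)$, which is admissible by convexity. Choose $w$ so that the new values of $h$ and $Bh'$ at both ends lie in $c_\eta\gamma\Delta\mathbb Z$. By (6.3) and Lemma 2.1(b), the minimax risk changes by at most $C\sigma^2$.

There are at most $C_\eta T^{60}$ choices of end data. By the union rule, we may assume that all members of $V$ share their end values and slopes. They lie within $2c_0\Delta$ of $\bar h$.

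*Step 2: extend to centers of symmetry.* In case (i), put $G_0=G_1=G$. Extend the curves linearly across gaps of lengths $G_0$ and $G_1$. On the outer half of each gap, add a tent function to the derivative, so that the curves end at heights in $\frac12\mathbb Z$.

The tents need area at most $3c_0\Delta$. Their heights are thus at most $Cc_0\Delta/G$, and their slopes at most $Cc_0\Delta/G^2$. In case (i) either sign can be used, and we take the sign opposite to the end slope. In case (ii) we use the margin on $\bar h'$. Either way, $|h'|\le C_1$ persists for small $c_0$.

*Step 3: reflect.* We now have a cell of length $P=|I|+G_0+G_1$ whose two endpoints lie in $\mathbb Z\times\frac12\mathbb Z$. Tile the line by repeated half-turns about the endpoints, and use an arbitrary member of $V$ in each cell. These half-turns preserve the pixel grid and exchange black and white, so they act isometrically on arrays.

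In cell $b$, the resulting curve has derivative $h_b'(\chi(x))+\phi(x)$. Here $h_b\in V$, the function $\phi$ collects the tents, and $\chi:\mathbb R\to I$ is 1-Lipschitz and constant on the gaps. We check the Hölder condition for $x<x'$.

- Suppose $[x,x']$ misses all the closed outer half-gaps. Then it lies in one cell, and the condition is inherited from $h_b$.
- Suppose it meets one and $x'-x\le G/2$. Then only $\phi$ varies. The increment is at most $Cc_0\Delta(x'-x)/G^2\le L(x'-x)^\beta$ for small $c_0$.
- Otherwise $\chi$ is constant on a subinterval of length $G/2$. So $t=|\chi(x)-\chi(x')|$ satisfies $t\le B$ and $x'-x\ge t+G/2$. The increment is at most $Lt^\beta+Cc_0\Delta/G$. By concavity,
$$L(x'-x)^\beta-Lt^\beta\ge LB^\beta\big((1+\eta/2)^\beta-1\big),$$
which exceeds $Cc_0\Delta/G$ for small $c_0$.

The curve is therefore admissible, with no loss in either constant.

*Step 4: fit into the square.* The junctions lie on a line $y_0+\bar sx$, with a junction at $x=0$. By symmetry, assume $\bar s\ge0$. If $\bar s=1$, then $V$ is a single curve and there is nothing to prove.

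Otherwise $e=(1-\bar s)P$ is a positive multiple of $1/2$. Since $h'\le1$, all the curves lie within $e$ of the line. Shift vertically by an integer so that $e\le y_0\le e+1/2$. For $n\ge3P$, the curves then map $[0,n]$ into $[0,n]$.

Thus $\mathscr F$ contains a product of $\lfloor n/P\rfloor$ copies of $FV$. Hence $R(FV)\le(1+o(1))\mu P\le\mu|I|+C\eta T\sigma^2$. □

**Proof of Lemma 6.3 when $\liminf\delta>0$.** If $\alpha>1$, the Arzelà–Ascoli theorem covers $\mathscr L(\ell)$ by $C_\eta$ balls of radius $c_0\Delta$ in $\|\cdot\|_*$. Since $\Delta\ge T^\alpha\delta$, condition (i) holds for large $T$. Apply Lemma 6.4 and the union rule.

If $\alpha=1$, pin only the two end values as in Step 1, with $\ell_1$ horizontal and $w$ linear. Then alternate the family with its left-right mirror image, near mid-height. This preserves the Lipschitz constant and gives a product of $\lfloor n/B\rfloor$ copies. □

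### 6.4. Subpixel resolution

Now let $\delta\to0$, with $T$ and $\eta$ fixed. Then $\alpha>1$, $B\to\infty$, $\Delta\to0$ and $B\Delta^2=O(\sigma^2)$. Steering can no longer reach an arbitrary lattice point, so we linearize.

Take any sequence of nonempty local classes; we may pass to subsequences. Replace $\ell$ by the chord of one member. By symmetry, assume its slope $s$ lies in $[0,C_1]$. The class is contained in $\ell+\mathscr U$, where $\mathscr U$ consists of the functions with $|u|\le4\Delta$ that obey the Hölder condition.

Let $u_i$ be the average of $u$ over column $i$, and let $\mathscr U_I$ be the set of vectors $(u_i)$ over the columns of $I$. Let $p_{ij}$ be the length of $\{x\in[i,i+1]:\lfloor\ell(x)\rfloor=j\}$. Put $w_i(\ell)=\sum_jp_{ij}^2$, which lies in $[1/2,1]$.

On an interval $J$, the set where $\ell$ is within $t\le1/2$ of $\mathbb Z$ has measure at most $2t(|J|+2/s)$. Consequently,
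$$\sup_J|\ell-\ell_2|\le t\quad\Longrightarrow\quad\sum_{i\in J}|w_i(\ell)-w_i(\ell_2)|\le8t(|J|+2/s). \tag{6.5}$$

Call $\ell$ *regular* if $sB/\Delta\to\infty$ or $\ell\equiv1/2$. For regular lines and fixed $A$, uniformly over $\|u\|_*,\|v\|_*\le A\Delta$,
$$\|F(\ell+u)-F(\ell+v)\|^2=\sum_iw_i(\ell)(u_i-v_i)^2+o(\sigma^2). \tag{6.6}$$
Indeed, the set $Z$ where $\ell$ is within $A\Delta$ of $\mathbb Z$ has measure $o(B)$. Off $Z$, the curves $\ell$ and $\ell+u$ lie in the same row. So column $i$ of $F(\ell)-F(\ell+u)$ differs from $(u_ip_{ij})_j$ by at most $2A\Delta|Z\cap[i,i+1]|+A\Delta/B$ in $\ell^1$. The squares of these errors sum to $o(B\Delta^2)$.

*Lines through centers of symmetry.* Let $I$ be as in Lemma 6.4. Suppose that $\ell$ is regular, that $(C_1-s)B/\Delta\to\infty$, and that $\ell(x_0-G_0)$ and $\ell(x_1+G_1)$ lie in $\frac12\mathbb Z$. We claim that, over $I$,
$$R(F(\ell+\mathscr U))\le\mu|I|+E_\eta. \tag{6.7}$$
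Cover $\mathscr U$ by $C_\eta$ balls of radius $c_0\Delta$. To each ball, add the affine function that makes the two end tangents of its center vanish at $x_0-G_0$ and $x_1+G_1$. By (6.6), the shifted ball matches the original. Lemma 6.4(ii) applies to it, and the union rule gives (6.7).

Taking $\ell\equiv1/2$, and using (6.2) when $|I|<G$, we obtain for every $I\subset[0,B]$
$$R(\mathscr U_I)\le\mu|I|+E_\eta. \tag{6.8}$$

*General lines.* Choose integers $Q\to\infty$ with $Q\Delta\to0$ and $Q=o(B)$. Dirichlet's theorem gives integers $p\ge0$ and $1\le q\le Q$ with $|qs-p|\le1/Q$. There are four cases.

**Case 1: $|s-p/q|\ge4/G$.** Then $s\ge4/G$ eventually. Advancing by $q$ columns changes $\ell$ modulo 1 by a fixed step of size at most $1/Q$. Within $G$ columns these steps go around the circle.

So there is a lattice point over $[-2G,-G]$ lying between $1/Q$ and $2/Q$ above $\ell$. There is another over $[B+G,B+2G]$ lying between $1/Q$ and $2/Q$ below $\ell$. The line $\ell_2$ through them has slope between $2/G$ and $C_1-1/(QB)$, so (6.7) applies to it. By (6.5) and (6.6), $F(\ell+\mathscr U)$ matches $F(\ell_2+\mathscr U)$.

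**Case 2: $|s-p/q|<4/G$ and $p\ge1$.** Then $qs\ge1/2$, and $\ell$ is regular. Since $q=o(B)$, we may replace $w_i$ in (6.6) by its average $\bar w_i$ over consecutive groups of $q$ columns.

Cut $[0,B]$ into $O(\eta^{-2})$ intervals $I$ of length at most $\eta^2B$. Two groups meeting the same $I$ see the same line, up to a lattice translation and a vertical shift of at most $8\eta$. By (6.5), $\bar w$ varies by at most $C\eta$ on $I$.

Let $w_-$ and $w_+$ be its extremes there. Dividing the data by $\sqrt{\bar w_i}$ and adding noise gives
$$R(\sqrt{\bar w}\,\mathscr U_I)\le w_+R(\mathscr U_I;\sigma/\sqrt{w_-})=\frac{w_+}{w_-}R(\sqrt{w_-}\,\mathscr U_I)\le(1+C\eta)R(\mathscr U_I).$$
Sum over the intervals, using (6.8) with $\eta^3$ in place of $\eta$.

**Case 3: $s<4/G$ and $sB/\Delta\to\infty$.** Here $w_i=1$ in all but boundedly many columns. So $F(\ell+\mathscr U)$ matches $\mathscr U_{[0,B]}$, and (6.8) applies.

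**Case 4: $sB=O(\Delta)$.** The curves may run along a pixel boundary, where (6.6) fails. After an integer shift they lie in $(-1,1)$. By the union rule, it suffices to treat a ball of radius $c_0\Delta/4$ about one curve $\bar h$.

Let $x_1$ be the last point where $|\bar h+G\bar h'|\le c_0\Delta/2$, or $0$ if there is none. Beyond $x_1$ this expression has one sign, say positive. There, $|\bar h|\le c_0\Delta/4$ forces $\bar h'>c_0\Delta/(4G)$. So the points beyond $x_1$ with $|\bar h|\le c_0\Delta/4$ form a single interval of length at most $2G$. On each side of that interval all curves of the ball stay in one row, and (6.8) applies.

Define $x_0$ symmetrically, using $\bar h-G\bar h'$, and treat the part before $x_0$ in the same way. If $x_0<x_1$, round both inward to integers. This changes the tangent values by $o(\Delta)$. The middle piece is then either shorter than $G$ or covered by Lemma 6.4(ii).

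We have cut $[0,B]$ into an absolutely bounded number of pieces. Each has risk at most $\mu|I|+E_\eta$, by (6.2) for the short ones. Summing proves this case, and with it Lemma 6.3 and Theorem 6.1. □

## 7. Generalization

### 7.1. The exact constant

**Theorem 7.1.** *For $1\le\alpha\le2$ there is $\kappa_\alpha\in(0,\infty)$ such that, if $\varepsilon\to0$ and $\sigma^2n^{1/\alpha-1}\to\infty$ with $n$ dyadic, then for every $C_1$ and $C_\alpha$,*
$$M^*\big(\mathrm{HORIZ}^\alpha(C_1,C_\alpha)\big)\sim\kappa_\alpha\,C_\alpha^{1/(\alpha+1)}\,\varepsilon^{2\alpha/(\alpha+1)}.$$
*The estimator $\hat f^\circ$ attains this value.*

**Proof.** The hypothesis says that $\delta\to\infty$, so $m\to\infty$ and $m\delta=\sigma^2$. An admissible curve cuts $O(B)$ pixels of a block. Hence
$$\|F(h)-F(\bar h)\|^2=\int|h-\bar h|+O(B),\qquad B=o(\sigma^2).$$

Let $B/m\to T$ and $\Delta=2LB^\alpha$. Normalize the curves as in Lemma 6.2. Squared distances divided by $\sigma^2$ tend uniformly to $2T^{\alpha+1}\int_0^1|u-\bar u|$. For $\alpha>1$, every normalized class lies in that of a horizontal line, which is eventually a fixed set. For $\alpha=1$, the collection of normalized classes is fixed. By matching, $R_{\rm loc}/\sigma^2$ has a limit $\varrho_T$ depending only on $\alpha$ and $T$.

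Put $\kappa_\alpha=\limsup_{T\to\infty}\varrho_T/T$. Lemma 6.3 with $B=\lceil Tm\rceil$ gives $\liminf\mu m/\sigma^2\ge\kappa_\alpha$. When $\alpha>1$, we first lower $C_1$ to at most 1, which only shrinks the class.

Conversely, $R_{\rm loc}$ increases with $\Delta$. Applying Lemma 6.2 along subsequences on which $B/m$ converges gives
$$\limsup\mu m/\sigma^2\le\sup_{T'\ge T}\varrho_{T'}/T'+CT^{-1/6}.$$
The same bound holds with the risk of $\hat f^\circ$ in place of the minimax risk. So $\mu m/\sigma^2\to\kappa_\alpha$, which is positive and finite by Lemmas 3.1 and 6.2. Finally, use $M^*=\mu/n$ and (3.2). □

### 7.2. White noise

Suppose we observe $dY=f\,dx+\varepsilon\,dW$ and use integrated squared loss. Take dyadic $n\in[\varepsilon^{-7},2\varepsilon^{-7})$. The pixel averages of $dY$ obey (1.1) with $\sigma=n\varepsilon$, and they are sufficient for images that are constant on pixels.

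Each $f$ in our classes is within $Cn^{-1/2}\le\varepsilon^3$ of its pixelwise average. The proof of Lemma 2.1(b) applies to white noise, so the risks in the two models differ by $O(\varepsilon^2)$. Theorems 5.1, 6.1 and 7.1 therefore hold in the continuous model.

### 7.3. Other images

Corollary 5.3 has no geometric hypothesis. Any countable collection of classes can be added to the list, such as convex sets, piecewise smooth images or volumes. The factor $1+o(1)$ follows for each class with $\sqrt{\mathscr K}\log 2\mathscr K=o(R/\sigma^2)$.

## 8. Discussion

### 8.1. Remarks

*Limitations.* The estimator of Theorem 5.1 is defined through a maximization over priors, and we claim no efficient way to compute it. The estimator $\hat f^\circ$ runs in polynomial time, but its guarantee needs tables far too large for practice, and we give no rate for its $o(1)$. We have no closed form for $\kappa_\alpha$, and we do not claim that $\nu$ is the best exponent.

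*The lower bound.* The argument in [7] uses $M^*\ge cn^{-2\alpha/(\alpha+1)}$, which is the white noise rate. For pixel averages with fixed $\sigma$ and $\alpha>1$, Lemma 6.2 and (3.2) show that $M^*$ is of smaller order. This is why we prove Lemma 3.1 instead of quoting that bound.

### 8.2. Relations to other work

*Efromovich–Pinsker and Zhang.* Exact adaptation is classical for ellipsoids [11], and it is known for Besov balls [22]. Learning one rule from many similar blocks, as our tables do, is the empirical Bayes idea of Robbins [20], also used in [22].

*Nemirovski, Leung–Barron and Dalalyan–Salmon.* Splitting and aggregating [19] gives exact adaptation whenever stability in $\sigma$ is known. For horizons in continuous white noise, vertical scaling supplies that stability, so our contribution there is the constant and the algorithm. The sharp oracle inequalities of [16, 5] need no splitting, but concern projection or affine estimators. Theorem 5.2 allows arbitrary ones.

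*Le Cam and Axelrod–Garg–Han–Sharan–Valiant.* Lemma 2.3 was suggested by the principle that a pilot estimate lets one imitate a few extra observations [15, 1]. It can be read as an infinitesimal Gaussian form of that principle.

*Donoho–Huo.* Edgelets come from [7], and optimization over chains of them appears in [8]. Here an edgelet only locates a small estimation problem, which is then solved by a Bayes rule.

## References

[1] Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52**.

[2] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

[3] Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

[4] Candès, E. and Donoho, D. (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* **30** 784–842.

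[5] Dalalyan, A. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

[6] Demaret, L., Friedrich, F., Liebscher, V. and Winkler, G. (2013). Complexity $L^0$-penalized M-estimation: consistency in more dimensions. arXiv:1301.5492.

[7] Donoho, D. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27** 859–897.

[8] Donoho, D. and Huo, X. (2002). Beamlets and multiscale image analysis. In *Multiscale and Multiresolution Methods*. Springer, Berlin.

[9] Dossal, C., Le Pennec, E. and Mallat, S. (2008). Bandlet image estimation with model selection. arXiv:0809.3092.

[10] Edmunds, D. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press.

[11] Efromovich, S. and Pinsker, M. (1984). A learning algorithm for nonparametric filtering. *Automat. Remote Control* **45** 1434–1440.

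[12] Kim, K. and Ohn, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

[13] Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** 3–86.

[14] Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

[15] Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* **2** 630–649.

[16] Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

[17] Maleki, A., Narayan, M. and Baraniuk, R. (2011). Anisotropic nonlocal means denoising. arXiv:1112.0311.

[18] Mammen, E. and Tsybakov, A. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

[19] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

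[20] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163.

[21] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[22] Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
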